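# The cost of topological inconsistencies in elastic shape graph matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the optimal value of the relaxed shape graph matching problem grows with the weight $\lambda$ of its varifold term. We work with scale invariant Sobolev metrics of any order $n\ge2$. For every source and target, the value is $\delta^2\lambda+O(\log^2\lambda)$, where $\delta$ is the infimum of the varifold discrepancy. For embedded targets and Sobolev kernels, and for embedded polygonal targets and Gaussian kernels, exactly three regimes occur: the value is bounded, of order $\log^2\lambda$, or of order $\lambda$. An Euler-type tracing condition separates the last regime from the first two. The main ingredient is a new estimate on the geodesic distance. In dimension at least three, we prove that the distance from a fixed curve or shape graph to any other one, $c$, is comparable at large scales to $\log(\|c\|_{H^n}+\|1/|c'|\|_\infty)$.

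**Key words.** elastic shape analysis, shape graphs, Sobolev metrics, geodesic distance, varifolds.

## 1. Introduction

Elastic shape analysis compares geometric objects through the least energy needed to deform one into the other. In computations the endpoint constraint is often replaced by a varifold discrepancy [10], multiplied by a large parameter $\lambda$ [2]. The relaxed problem makes sense even when no deformation of the source produces the target.

Sukurdeep, Bauer and Charon [1] extended this approach to shape graphs, which are finite families of curves glued at their endpoints. They proved that minimizers exist for every $\lambda$ and every pair of topologies. They also observed numerically that inconsistent topologies lead to singular deformations and inflated distances, which motivated their weighted model. Weights have since been used for surfaces [13] and in diffeomorphic registration [12]; see [14] for another approach to partial matching. To our knowledge, the size of the effect that these models correct has not been studied. How much does a topological inconsistency cost, and how does the reported distance depend on $\lambda$?

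An answer requires estimates on the geodesic distance near singular shapes. The completeness theory of Sobolev metrics [3, 4, 5, 6, 7] uses Grönwall's inequality to show that Sobolev norms and inverse speeds are bounded on metric balls, which gives lower bounds on the distance. Other global results concern metric completions [8] and the diameters of diffeomorphism groups [9]. We know of no upper bound for curves that matches the Grönwall estimates.

### Contributions of the article

Our first contribution is such a bound (Theorem 2.1). In dimension $d\ge3$ it shows that the Grönwall estimate is sharp, up to constants, at *every* open curve, closed curve and shape graph. This fails in the plane, where we prove a version for curves whose tangents omit a direction. The proof starts from the observation that a velocity field which is affine in arc length costs nothing at orders two and higher. Its flow acts on tangent vectors by Lorentz boosts, and straightens curves at an exponential rate.

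Our second contribution answers the question above. The distance reported by the relaxed problem is always $O(\log\lambda)$ (Theorem 3.1). For the targets and kernels of Section 4, it is of exactly this order whenever the source can trace the target, but only by collapsing an edge or creating a singularity (Theorem 4.1). Both results hold in every dimension $d\ge2$.

### Paper structure

Section 2 contains the distance estimate. Section 3 derives the general bound for the matching problem, and Section 4 identifies the three regimes. Two technical lemmas are proved in the appendix.

## 2. Geodesic distance on curves and shape graphs

### 2.1. The metric and the main estimate

Fix integers $n,d\ge2$ and coefficients $a_0,\dots,a_n>0$. For an immersion $c\in H^n([0,1],\mathbb R^d)$, let $\ell_c$ be its length, $T=c'/|c'|$ its unit tangent, and $\sigma_c(\theta)=\ell_c^{-1}\int_0^\theta|c'|$ its normalized arc length. Writing a tangent vector as $h=\ell_c\,H\circ\sigma_c$, the scale invariant Sobolev metric is

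$$
\|h\|_c^2=\sum_{i=0}^n a_i\,\ell_c^{2i-3}\int|\partial_s^ih|^2\,ds=\sum_{i=0}^n a_i\|H^{(i)}\|_{L^2(0,1)}^2. \tag{2.1}
$$

It is invariant under reparametrizations and similarities, and it is complete [6].

As in [1], $\operatorname{Graph}^n(\mathcal A)$ consists of $K$-tuples of such immersions, called edges, whose endpoints are glued according to an adjacency matrix $\mathcal A$. We impose only the gluing equalities, so distinct vertices may have the same position. The metric is the sum of (2.1) over the edges, and $\operatorname{dist}$ is the infimum of the lengths of paths. Any two elements are at finite distance [1, Theorem 2.4]. There is no regular homotopy obstruction [15], because the end tangents are free.

Given a unit vector $w$, we write, for $y\in\mathbb R^d$,

$$
y^\pm=\tfrac12(|y|\pm y\cdot w),\qquad y^\perp=y-(y\cdot w)w .
$$

We measure the size of an edge by

$$
N(c)=2+\|c\|_{H^n}+\big\|1/|c'|\big\|_\infty,\qquad N_w(c)=2+\|c\|_{H^n}+\big\|1/(c')^+\big\|_\infty,
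$$

and set $N^*(c)=\inf_wN_w(c)\ge N(c)$. Thus $N^*(c)$ is finite exactly when $T$ omits a direction. For a shape graph, $N$ and $N^*$ denote the maxima over the edges. In this section $C$ denotes constants depending only on $n,d,K$ and the $a_i$.

**Theorem 2.1.** *The following estimates hold on $\operatorname{Graph}^n(\mathcal A)$, and also on the space of $H^n$ immersions of $S^1$.*

1. *For $d\ge2$ and all $c,\tilde c$,*
$$\operatorname{dist}(c,\tilde c)\le C\log\max\{N^*(c),N^*(\tilde c)\}.$$
2. *For $d\ge3$ and each $c_0$, there is $C_0$ such that, for all $c$,*
$$C_0^{-1}\log N(c)-C_0\le\operatorname{dist}(c_0,c)\le C_0\log N(c).$$

*Remark 2.2.* The second statement fails for $d=2$. The open curve $c_j(\theta)=(\cos j\theta,\sin j\theta)$ has $N(c_j)\le Cj^n$. Along a path of plane curves, the tangent angle changes at rate at most $\|H'\|_\infty\le C\|\partial_tc\|_c$. Hence $\operatorname{dist}(c_1,c_j)\ge(j-1)/C$ in the plane, whereas this distance has order $\log j$ in $\mathbb R^3$.

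The lower bound comes from the argument of [3, 4, 6], with the dependence on the radius made explicit. We postpone its proof to the appendix.

**Lemma 2.3.** *For immersions $c,\tilde c$:*

(a) *$N(\tilde c)\le\big(N(c)\,e^{\operatorname{dist}(c,\tilde c)}\big)^C$.*

(b) *$\|h\|_c\le N(c)^C\|h\|_{H^n}$. Moreover, if $\|\tilde c-c\|_{H^n}\le N(c)^{-C}$, then the segment from $c$ to $\tilde c$ consists of immersions and has length at most $1$.*

By invariance, (b) has the following local form. Let $I$ be $[0,3]$ or $[1,2]$, let $0<\tau<1/3$, and let $L$ be comparable to $\ell_c$. Suppose that $g(\xi)=c(\tau\xi)/L$ satisfies $\|g'\|_{H^{n-1}(I)}\le C$ and $|g'|\ge1/C$ on $I$. Then

$$
\text{the contribution of }\tau I\text{ to }\|h\|_c^2\text{ is at most }C\,\|h(\tau\,\cdot)/L\|^2_{H^n(I)}. \tag{2.2}
$$

### 2.2. Boosts with fixed endpoints

Define the boost in the direction $w$ by

$$
B_ty=(e^ty^+-e^{-t}y^-)\,w+y^\perp .
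$$

This is the usual Lorentz boost of the null vector $(|y|,y)$. Since $|y^\perp|^2=4y^+y^-$, we have

$$
|B_ty|=e^ty^++e^{-t}y^-,\qquad (B_ty)^\pm=e^{\pm t}y^\pm,\qquad \partial_tB_ty=|B_ty|\,w. \tag{2.3}
$$

A path with $c_t'=B_tc'$ therefore satisfies $\partial_s\partial_tc=w$ and $\partial_s^2\partial_tc=0$, however complicated $c$ is. Such a path moves the endpoints. In the spirit of Whitney's closing correction [16], we compensate for this on one arc.

Let $0<\tau<1/3$ and $J=[\tau,2\tau]$. Consider $p,q\in\mathbb R^d$ and a nowhere vanishing $f\in H^{n-1}([0,1],\mathbb R^d)$ with a constant value $f_J$ on $J$. Put $L=\tau|f_J|$ and $u=f_J/|f_J|$. We call $(f,p,q)$ *$\Lambda$-admissible* if

$$
\int_0^1|f|\le\Lambda L\qquad\text{and}\qquad|q-p|\le\Lambda L .
$$

Fix $b\in C_c^\infty(1,2)$ and a smooth function $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, such that $|\psi'|\le|b'|$. For $50$-admissible data and a unit vector $\mathbf e\perp u$, set

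$$
\Gamma(f,p,q)(\theta)=p+\int_0^\theta f+200L\,b(\theta/\tau)\,\mathbf e+\psi(\theta/\tau)\,v,\qquad v=q-p-\int_0^1f .
$$

**Lemma 2.4.** *The curve $\Gamma$ is an immersion from $p$ to $q$. Suppose that $50$-admissible data vary smoothly in time, with $\partial_tf=|f|W$ for a vector $W(t)$ independent of $\theta$. Then*

$$
\|\partial_t\Gamma\|_\Gamma\le C\Big(|W|+|\dot{\mathbf e}|+\frac{|\dot p|+|\dot q|}{L}\Big).
$$

*Proof.* Outside $J$ we have $\Gamma'=f$. On $J$ we have $\tau\Gamma'=Lu+200Lb'\mathbf e+\psi'v$ with $|v|\le100L$, so

$$
\tau\Gamma'\cdot u\ge L-100L|b'|,\qquad|\tau\Gamma'\cdot\mathbf e|\ge100L|b'| .
$$

Thus $|\tau\Gamma'|\ge L/2$ on $J$, and $L/2\le\ell_\Gamma\le CL$.

On $[0,\tau]$ the velocity $\partial_t\Gamma$ equals $\dot p+W\int_0^\theta|f|$. On $[2\tau,1]$ it equals $\dot q-W\int_\theta^1|f|$. On both intervals its first arc length derivative is $W$ and the higher ones vanish, which gives the required bound there. On $J$ we apply (2.2), using

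$$
|\dot u|\le|W|,\qquad|\dot L|\le L|W|,\qquad|\dot v|\le|\dot p|+|\dot q|+50L|W| .\qquad\square
$$

We transport $\mathbf e$ parallel along $u$, so that $|\dot{\mathbf e}|\le|W|$. For $d=2$ we always take $\mathbf e$ to be the positive quarter turn of $u$. For $d\ge3$, Lemma 2.4 lets us pass between any two choices of $\mathbf e$ at bounded cost. We therefore omit $\mathbf e$ from the notation.

**Lemma 2.5.** *Let $(f,p,q)$ be $25$-admissible with $f_J\cdot w\ge0$. Suppose that $\tau^{-1}$, $\|f\|_{H^{n-1}}$ and $\|1/f^+\|_\infty$ are at most $M\ge2$. Then, for some $0\le t\le C\log M$, a path with fixed endpoints and length at most $C\log M$ joins $\Gamma(f,p,q)$ to $\Gamma(e^tf^+w,p,q)$.*

*Proof.* For $t\ge0$ we have $|B_tf|\le e^t|f|$ and $|B_tf_J|\ge e^tf_J^+\ge e^t|f_J|/2$. Hence $(B_tf,p,q)$ and $(e^tf^+w,p,q)$ are $50$-admissible. By (2.3) and Lemma 2.4, the path $\Gamma(B_tf,p,q)$ has bounded speed.

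It remains to compare $\Gamma(B_tf,p,q)$ with $\Gamma(e^tf^+w,p,q)$. The similarity $x\mapsto e^{-t}(x-p)$ maps these curves to

$$
\Gamma\big(e^{-t}B_tf,\,0,\,e^{-t}(q-p)\big)\qquad\text{and}\qquad\Gamma\big(f^+w,\,0,\,e^{-t}(q-p)\big).
$$

The second has $N\le M^C$, uniformly in $t$. Moreover,

$$
e^{-t}B_tf-f^+w=e^{-t}f^\perp-e^{-2t}f^-w .
$$

Choose the two vectors $\mathbf e$ to differ by no more than the two vectors $u$ do. The curves are then within $M^Ce^{-t}$ in $H^n$. Lemma 2.3(b) applies once $t$ is a large enough multiple of $\log M$. $\square$

The next lemma produces admissible data by magnifying a very short arc.

**Lemma 2.6.** *There is a constant $A$ with the following property. Let $c$ be an edge from $p$ to $q$ with $N_w(c)\le M$, and let $\tau=M^{-A}$. Then a path with fixed endpoints and length at most $C\log M$ joins $c$ to a curve $\Gamma(f,p,q)$, where $(f,p,q)$ is $25$-admissible, $f_J$ is a positive multiple of $w$, and $\|f\|_{H^{n-1}}+\|1/f^+\|_\infty\le M^C$.*

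*Proof.* Fix a smooth $1$-periodic function $\chi$ with

$$
\chi=1\text{ on }[0,\tfrac18],\qquad|\chi|\le1,\qquad\int_0^1\chi=0,\qquad\int_0^1|\chi|\le\tfrac12 .
$$

Let $H(\sigma)=w\int_0^\sigma\chi$, and solve $\partial_tc_t=\ell_{c_t}H\circ\sigma_{c_t}$ starting from $c$. This vector field is smooth and has constant norm by (2.1), so by completeness the solution exists for all times. The endpoints do not move. By (2.3),

$$
c_t'(\theta)=B_{r(t,\theta)}c'(\theta),\qquad r(t,\theta)=\int_0^t\chi(\sigma_{c_{t'}}(\theta))\,dt'.
$$

Also $|\partial_t\log\ell_{c_t}|\le\int|\chi|\le1/2$.

For large $A$ we have $\sigma_c(3\tau)<1/8$. Let $t_*$ be the first time at which $\sigma_{c_t}(3\tau)=1/8$. Until then $r=t$ on $[0,3\tau]$. Since $M^{-1}\le(c')^+\le|c'|\le CM$, it follows that

$$
C^{-1}M^{-2}\tau e^{t/2}\le\sigma_{c_t}(3\tau)\le CM^2\tau e^{3t/2}\qquad(t\le t_*).
$$

Consequently $t_*\le CA\log M$ and $e^{-t_*}\le(CM^2\tau)^{2/3}$.

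Put $L=\tau e^{t_*}c'(0)^+$ and $g(\xi)=(c_{t_*}(\tau\xi)-p)/L$ for $\xi\in[0,3]$. Then

$$
g'(\xi)=\frac{e^{-t_*}B_{t_*}c'(\tau\xi)}{c'(0)^+}.
$$

Every $F\in H^{n-1}(0,1)$ satisfies $\|F(\tau\,\cdot)-F(0)\|_{H^{n-1}(0,3)}\le C\tau^{1/2}\|F\|_{H^{n-1}}$. Applying this to $F=(c')^+$ gives

$$
\|g-\xi w\|_{H^n(0,3)}\le M^{C}\big(\tau^{1/2}+e^{-t_*}\big),
$$

with $C$ independent of $A$. By fixing $A$ large, we make this smaller than any prescribed constant, for all $M\ge2$. The arc $[0,3\tau]$ then has length close to $3L$, so the whole curve has length close to $24L$.

Take a cutoff $\zeta\in C_c^\infty(0,3)$ equal to $1$ on $[1,2]$, and deform $g$ linearly to $g+\zeta\cdot(\xi w-g)$. This has bounded cost by (2.2). The resulting curve has length at most $25L$, and its derivative $f$ equals $(L/\tau)w$ on $J$. We have $f^+\ge L/(2\tau)$ on $[0,3\tau]$ and $f^+\ge e^{-t_*}/M$ elsewhere. Lemma 2.3(a) gives $\|f\|_{H^{n-1}}\le M^C$.

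Finally, $v=0$ for these data. We reach $\Gamma(f,p,q)$ by adding the term $200Lb(\theta/\tau)\mathbf e$ linearly in time. Since $\mathbf e\perp w$, this also has bounded cost by (2.2). $\square$

### 2.3. Proof of Theorem 2.1

Let $M=2\max\{N^*(c),N^*(\tilde c)\}$, which we may assume finite, and let $\tau=M^{-A}$. Apply Lemma 2.6 and then Lemma 2.5 to every edge of both graphs, with a power of $M$ in place of $M$ in the latter. At cost $C\log M$, each edge becomes $\Gamma(xw,p,q)$ for a positive scalar function $x$ with $\|x\|_{H^{n-1}}+\|1/x\|_\infty\le M^C$. These data are still $25$-admissible, because $f_J^+=|f_J|$ and $f^+\le|f|$.

We next make three moves, each covered by Lemma 2.4 and of cost at most $C\log M$.

1. Multiply each $x$ by a constant between $1$ and $M^C$, so that all edges of both graphs have the same value of $L$, larger than the norm of every vertex.
2. Move all vertices linearly to the origin.
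3. Rotate the directions $w$ to a common one.

The edges can now be treated separately. We must join $\Gamma(xw,0,0)$ to $\Gamma(\tilde xw,0,0)$, where $x=\tilde x$ on $J$. Choose a unit vector $\mathbf e_0\perp w$ and set

$$
f=(x-\tilde x)\,w+2\sqrt{x\tilde x}\;\mathbf e_0 .
$$

Then $|f|=x+\tilde x$, $f^+=x$, $f^-=\tilde x$ and $f_J\perp w$. In particular $(f,0,0)$ is $25$-admissible, and Lemma 2.5 applies both with $w$ and with $-w$. It joins $\Gamma(f,0,0)$ to $\Gamma(e^txw,0,0)$ and to $\Gamma(-e^{t'}\tilde xw,0,0)$, for some $t,t'\le C\log M$. Rescaling and rotating as above completes the proof of the first statement.

For closed curves the same proof applies with $p=q$ and $f$ periodic. Indeed, $H$ in Lemma 2.6 is periodic, and the cutoffs change derivatives only inside $(0,3\tau)$.

Now let $d\ge3$. The spherical curve $T$ has length at most $N(c)^2$, so its $r$-neighbourhood has measure at most $C(1+N(c)^2/r)r^{d-1}$. For $r=1/(C'N(c)^2)$ with $C'$ large, this neighbourhood misses some point $-w$. Then

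$$
(c')^+=\tfrac14|c'|\,|T+w|^2\ge\tfrac14|c'|\,r^2 .
$$

Hence $N^*(c)\le N(c)^C$, and the first statement gives the upper bound in the second. The lower bound is Lemma 2.3(a). $\square$

## 3. Relaxed matching problem

### 3.1. Varifold discrepancy and the general bound

A *Lipschitz graph* is a $K$-tuple of Lipschitz curves, possibly constant, that satisfies the gluing conditions of $\mathcal A$. Its varifold is the measure on $\mathbb R^d\times S^{d-1}$ given by

$$
(\mu_c|\omega)=\sum_{k=1}^K\int\omega(c^k,T^k)\,ds .
$$

Let $\mathcal K$ be a positive definite kernel on $\mathbb R^d\times S^{d-1}$, let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\|\cdot\|_{\mathcal V}$ be the dual norm. We assume throughout:

**(K)** $\mathcal H$ embeds continuously into $C_0^1$, $\mathcal K\ge0$, and there are $k_0,r_0>0$ such that $\mathcal K(z,z')\ge k_0$ whenever $|z-z'|\le r_0$.

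Both kernels used in [1, Section 5.1.3] satisfy (K). The function $\omega(x,y/|y|)|y|$ is Lipschitz in $y$, so for single curves

$$
\|\mu_c-\mu_{\tilde c}\|_{\mathcal V}\le C\big(\|c'-\tilde c'\|_{L^1}+\ell_c\|c-\tilde c\|_\infty\big). \tag{3.1}
$$

> Given a source $c_0\in\operatorname{Graph}^n(\mathcal A)$ and a target shape graph of any topology, with varifold $\nu$, we study
> $$E(\lambda)=\inf_{c\in\operatorname{Graph}^n(\mathcal A)}\Big\{\operatorname{dist}(c_0,c)^2+\lambda\|\mu_c-\nu\|_{\mathcal V}^2\Big\}.$$

This is the value of the relaxed problem of [1], and it is attained [1, Theorem 3.1]. Let $c_\lambda$ be any minimizer, and put

$$
\delta=\inf_{c\in\operatorname{Graph}^n(\mathcal A)}\|\mu_c-\nu\|_{\mathcal V}.
$$

From now on, constants may also depend on $c_0$, $\nu$ and $\mathcal K$.

**Theorem 3.1.** *Let $d\ge2$. For every source and target, and all $\lambda\ge2$,*

$$
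\delta^2\lambda\le E(\lambda)\le\delta^2\lambda+C\log^2\lambda .
$$

*Consequently $\operatorname{dist}(c_0,c_\lambda)\le C\log\lambda$ and $\|\mu_{c_\lambda}-\nu\|_{\mathcal V}^2\le\delta^2+C\lambda^{-1}\log^2\lambda$.*

### 3.2. Approximation and proof of the bound

Call a Lipschitz graph *$R$-bounded* if its edges have length at most $R$ and lie in the ball of radius $R$. The following lemma starts from a quantization of the varifold, as in [11], and reassembles the pieces into edges whose tangents omit a direction. This is what allows us to include $d=2$.

**Lemma 3.2.** *Let $c$ be an $R$-bounded Lipschitz graph and $0<\varepsilon\le1/4$. There is $\tilde c\in\operatorname{Graph}^n(\mathcal A)$ with the same vertices such that $\|\mu_{\tilde c}-\mu_c\|_{\mathcal V}\le C_R\,\varepsilon$ and $N^*(\tilde c)\le\varepsilon^{-C_R}$.*

*Proof.* Consider one edge, from $p$ to $q$. Cut it into $O(\varepsilon^{-1})$ arcs of length at most $\varepsilon$. Partition the sphere into $O(\varepsilon^{1-d})$ Borel cells of diameter at most $\varepsilon$. For each arc and each cell, consider the part of the arc where $T$ lies in the cell. If this part has length $m_j>0$, let $v_j$ be the integral of $T\,ds$ over it. Then $|v_j/m_j-T|\le\varepsilon$ on that part.

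Concatenate the vectors $v_j$, arc by arc. The resulting polygon passes through the endpoints of all the arcs and has $O(\varepsilon^{-d})$ sides. Comparing each side with the part it replaces shows that its varifold is within $C_R\varepsilon$ of that of the edge.

By the pigeonhole principle there is a unit vector $w$ with

$$
\gamma_j:=\tfrac12\big|v_j/|v_j|+w\big|\ge\varepsilon^d/C_R\qquad\text{for all }j.
$$

Append the two vectors $\frac\varepsilon2(-w\pm\mathbf e)$, with $\mathbf e\perp w$ a unit vector. They satisfy the same bound. Let $\zeta_j\ge0$ be rescaled copies of one smooth bump, each of integral one, supported in consecutive intervals of equal length that partition $[0,1]$. Define

$$
f=\varepsilon w+\sum_j\zeta_jv_j,\qquad\tilde c(\theta)=p+\int_0^\theta f .
$$

The appended vectors cancel $\varepsilon w$, so $\tilde c(1)=q$. Without the term $\varepsilon w$, the curve would parametrize the extended polygon. Hence (3.1) gives the varifold estimate. By construction $\|\tilde c\|_{H^n}\le\varepsilon^{-C_R}$.

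At each point, $f=\varepsilon w+sv_j$ for some $j$ and some $s\ge0$. Projecting onto the bisector of $w$ and $v_j$ gives $|f|\ge\varepsilon\gamma_j$. The angle from $w$ to $f$ is at most the angle from $w$ to $v_j$, so $f^+\ge|f|\gamma_j^2\ge\varepsilon\gamma_j^3$. $\square$

**Lemma 3.3.** *For some $R$ there are $R$-bounded Lipschitz graphs $c_j$ with $\limsup\|\mu_{c_j}-\nu\|_{\mathcal V}\le\delta$.*

*Proof.* Cut the edges of a graph $c$ into arcs of length $r_0/2$, leaving one remainder per edge. On a fixed proportion of each arc, the tangents lie in a set of diameter $r_0/2$. By (K), each arc therefore contributes at least a fixed positive amount to $\|\mu_c\|_{\mathcal V}^2=\iint\mathcal K\,d\mu_c\,d\mu_c$. It follows that a minimizing sequence for $\delta$ has bounded length.

Along a subsequence, each connected component either stays bounded or escapes to infinity. Split the varifolds accordingly as $\mu_j'+\mu_j''$. Since $\mathcal K\ge0$,

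$$
\|\mu_j'-\nu\|_{\mathcal V}^2\le\|\mu_j'+\mu_j''-\nu\|_{\mathcal V}^2+2\langle\mu_j'',\nu\rangle_{\mathcal V}.
$$

The last term tends to zero, because the element of $\mathcal H$ representing $\nu$ vanishes at infinity. We may thus replace the escaping components by the constant map $0$. $\square$

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 give, for each $\varepsilon\le1/4$, a shape graph $\tilde c_\varepsilon$ with

$$
\|\mu_{\tilde c_\varepsilon}-\nu\|_{\mathcal V}\le\delta+C\varepsilon,\qquad N^*(\tilde c_\varepsilon)\le\varepsilon^{-C}.
$$

By Theorem 2.1, $\operatorname{dist}(c_0,\tilde c_\varepsilon)\le\operatorname{dist}(c_0,\tilde c_{1/4})+C\log(1/\varepsilon)$. Taking $\varepsilon=1/(2\lambda)$ gives the upper bound on $E(\lambda)$. The other assertions follow from $\|\mu_{c_\lambda}-\nu\|_{\mathcal V}\ge\delta$. $\square$

## 4. The three regimes

### 4.1. Exact matches and tracings

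We call the target *embedded* if its edges meet themselves and each other only at endpoints, and if the branches at each vertex leave it in pairwise distinct directions. An *exact match* is an element $c\in\operatorname{Graph}^n(\mathcal A)$ with $\mu_c=\nu$. A *tracing* is a Lipschitz graph $c$ with $\mu_c=\nu$.

In a tracing, the source edges follow the orientation of the target and cover almost every point of it once. They may turn corners or collapse to points. We consider two settings.

**(S)** The target is embedded, (K) holds, and $H^m(\mathbb R^d\times S^{d-1})$ embeds continuously into $\mathcal H$ for some $m$. Sufficiently smooth Matérn kernels are examples.

**(G)** The target is embedded with straight edges, and $\mathcal K(x,u,y,v)=e^{-\alpha|x-y|^2-\beta|u-v|^2}$ with $\alpha,\beta>0$. This is the oriented kernel of [1].

**Theorem 4.1.** *Let $d\ge2$ and assume (S) or (G). As $\lambda\to\infty$, exactly one of the following occurs.*

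1. *There is an exact match, and $E(\lambda)$ is bounded.*
2. *There is a tracing but no exact match. Then $\|\mu_{c_\lambda}-\nu\|_{\mathcal V}\to0$, and*
$$E(\lambda)\asymp\log^2\lambda,\qquad\operatorname{dist}(c_0,c_\lambda)\asymp\log\lambda .$$
3. *There is no tracing. Then $\delta>0$ and $E(\lambda)=\delta^2\lambda+O(\log^2\lambda)$.*

*Remark 4.2.* A star with $K\ge3$ outward edges, matched to a star with $K-1$ outward edges, is in the second regime. A connected source with a disconnected target is in the third. A single open edge traces the target exactly when the target has a directed Euler trail. The regime also depends on regularity. For example, matching one edge to a segment continued by a tangent circular arc is in the first regime for $n=2$, and in the second for $n\ge3$.

*Remark 4.3.* The value of the weighted problem [1, (4.1)], with its total variation and $\{0,1\}$ penalties, is bounded in $\lambda$ for every source and target. To see this, let one source edge run through all the target edges in turn, joined by immersed connecting arcs. Give it the target's weights on those edges, and put weight zero everywhere else. This competitor has finite cost and zero discrepancy. Theorem 4.1 thus measures the divergence that the weights remove.

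### 4.2. Proof of the classification

The lower bound rests on the following stability property, whose proof is given in the appendix.

**Lemma 4.4.** *Assume (S) or (G). If there is no exact match, then $\|\mu_c-\nu\|_{\mathcal V}\ge N(c)^{-C}$ for all $c\in\operatorname{Graph}^n(\mathcal A)$.*

We record which test functions are available. In setting (S), $\mathcal H$ contains the smooth bumps of radius $r\le1$, with norm $O(r^{-m})$. In setting (G), expanding $e^{2\alpha x\cdot y+2\beta u\cdot v}$ in a power series shows that $\mathcal H$ contains $Q(x,u)e^{-\alpha|x|^2}$ for every polynomial $Q$. In both settings, the restrictions of $\mathcal H$ to a compact set are dense in the continuous functions.

*Proof of Theorem 4.1.* We first show that $\delta=0$ if and only if there is a tracing. If there is one, Lemma 3.2 gives $\delta=0$.

Conversely, suppose that $\delta=0$, and parametrize the edges of the graphs $c_j$ of Lemma 3.3 with constant speed. Then $\mu_{c_j}\to\nu$ weakly. Along a subsequence, $c_j$ converges uniformly to a Lipschitz graph $c$, the derivatives converge weakly in $L^2$, and the edge lengths converge to numbers $\ell^k$. We have $|(c^k)'|\le\ell^k$, and $\sum_k\ell^k$ is the mass of $\nu$. For any continuous vector field $Y$ with $|Y|\le1$,

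$$
\int Y(x)\cdot u\,d\nu=\sum_k\int_0^1Y(c^k)\cdot(c^k)'\,d\theta\le\sum_k\int_0^1|(c^k)'|\,d\theta .
$$

Since the target is embedded, the supremum of the left side over $Y$ is the mass of $\nu$. Hence $|(c^k)'|=\ell^k$ almost everywhere, and the derivatives converge strongly in $L^2$. By (3.1), $c$ is a tracing.

The third case now follows from Theorem 3.1, and the first is immediate. In the second case, Theorem 3.1 gives the upper bounds. Together with Lemmas 4.4 and 2.3(a), it also gives

$$
\big(N(c_0)\,e^{\operatorname{dist}(c_0,c_\lambda)}\big)^{-C}\le\|\mu_{c_\lambda}-\nu\|_{\mathcal V}\le C\lambda^{-1/2}\log\lambda .
$$

Thus $\operatorname{dist}(c_0,c_\lambda)\ge C^{-1}\log\lambda$ for large $\lambda$. Since $E(\lambda)\ge\operatorname{dist}(c_0,c_\lambda)^2$, the proof is complete. $\square$

## 5. Conclusion and outlook

We have determined the distance from a base point, up to constants, for scale invariant Sobolev metrics on curves and shape graphs in dimension at least three. We have also classified the growth of the relaxed matching energy. A superfluous branch or an unmatched corner makes the reported distance diverge, but only logarithmically in $\lambda$.

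Several questions remain open. For Gaussian kernels and curved targets, Theorem 3.1 applies, but we have not proved the lower bound $\log^2\lambda$. Our results concern the metrics of the existence theorems in [1]. The constant coefficient metrics used in its experiments allow an edge to collapse at finite cost [6, 8], and require a different classification. Finally, Remark 2.2 shows that a distance formula for all plane curves must also account for the turning of the tangent.

## Appendix A. Proofs of Lemmas 2.3 and 4.4

*Proof of Lemma 2.3.* (a) Consider a path of length $r$ starting at $c$, with speed $\rho(t)$, and put $X=N(c)e^r$. Write its velocity as $\ell\,H\circ\sigma$ and its derivative in $\theta$ as $f$. Then

$$
\partial_tf=|f|\,H'\circ\sigma,\qquad\|H\|_{H^n}\le C\rho .
$$

Hence $|\partial_t\log|f||\le C\rho$. It follows that $|f|^{\pm1}$ and $\ell^{\pm1}$ stay below $X^C$. So does the supremum norm of the curve, since the velocity is at most $C\ell\rho$.

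For $1\le k\le n-1$, differentiating with $\sigma'=|f|/\ell$ gives

$$
\partial_tf^{(k)}=(T\cdot f^{(k)})\,H'\circ\sigma+\sum_{i=1}^{k+1}P_{ik}\,H^{(i)}\circ\sigma ,
$$

where the $P_{ik}$ are polynomials in $\ell^{-1},|f|^{\pm1},f,\dots,f^{(k-1)}$. We use the supremum norm for $k\le n-2$ and the $L^2$ norm for $k=n-1$. By induction on $k$,

$$
\|\partial_tf^{(k)}\|\le C\rho\,\|f^{(k)}\|+X^C\rho ,
$$

and Grönwall's inequality gives $\|f^{(k)}\|\le X^C$.

(b) The first claim follows by expanding $\partial_s^i=(|c'|^{-1}\partial_\theta)^i$, since multiplication by $H^{n-1}$ functions is bounded on $H^k$ for $0\le k\le n-1$. For the second, note that $N\le2N(c)$ along the segment when the exponent is large enough. $\square$

*Proof of Lemma 4.4.* Suppose the conclusion fails. Then there are $c_j\in\operatorname{Graph}^n(\mathcal A)$ with

$$
0<\varepsilon_j:=\|\mu_{c_j}-\nu\|_{\mathcal V}\le N(c_j)^{-j}.
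$$

We will construct an exact match. Call a sequence

- *negligible* if it is $O(\varepsilon_j^\kappa)$ for some $\kappa>0$;
- *moderate* if it is $O(\varepsilon_j^{-\kappa})$ for every $\kappa>0$;
- *visible* if it is positive and its reciprocal is moderate.

Every nonnegative sequence has a subsequence that is negligible or visible. We pass to subsequences freely and drop the index $j$. Since $N(c)$ is moderate, the edges of $c$, reparametrized by arc length, have moderate $H^n$ norms. Their lengths are both moderate and visible. By duality,

$$
(\mu_c-\nu\,|\,\omega)\text{ is negligible whenever }\|\omega\|_{\mathcal H}\text{ is moderate.} \tag{A.1}
$$

In setting (S), this applies to bumps of visible radius. In setting (G), put $g_{x_0}(x)=e^{-\alpha|x-x_0|^2}$. By translation invariance, (A.1) applies to $Qg_{x_0}$ whenever $x_0$ is moderate and $Q$ is a polynomial of bounded degree with moderate coefficients.

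We define *strands* as follows. In setting (S), concatenate two target edges whenever the first ends with the position and unit tangent with which the second starts. Since the target is embedded, each edge has at most one successor and one predecessor. We obtain finitely many unit speed curves $\gamma$, open or periodic, which are $C^1$ and piecewise $H^n$. In setting (G), the strands are the distinct oriented lines containing the target edges.

In both settings the lifts $(\gamma,\gamma')$ are injective modulo periods, and their images $Z_i\subset\mathbb R^d\times S^{d-1}$ are at positive distance from each other. The *nodes* are the target vertices, together with the crossing points of the lines in setting (G).

*Step 1: the lift of $c$ is negligibly close to $\bigcup_i Z_i$.* Otherwise some point $z=(x_0,u_0)$ of the lift is at distance at least $r$ from this set, with $r\le1$ visible. In setting (S), take a nonnegative bump $\omega$ of radius $r$ at $z$. In setting (G), take $\omega=g_{x_0}\prod_id(\cdot,Z_i)^2$, where the squared Euclidean distances $d(\cdot,Z_i)^2$ are quadratic polynomials.

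In both cases $(\nu|\omega)=0$. On the other hand $(\mu_c|\omega)$ is visible, because the lifted edges have visible length and are $\frac12$-Hölder with a moderate constant. This contradicts (A.1).

*Step 2: each edge follows an arc of a strand.* By connectedness, each edge, again denoted by $c$, stays near a single strand $\gamma$. Choose a negligible $\eta>0$ and parameters $\pi(s)$ with

$$
|(c,c')(s)-(\gamma,\gamma')(\pi(s))|\le\eta .
$$

Let $0\le h\le\eta^{1/2}$. The lift of $\gamma$ has a uniformly continuous inverse, so $\Delta=\pi(s+h)-\pi(s)$ tends to zero uniformly, modulo the period. Comparing the first order expansions of $c$ and $\gamma$ gives

$$
|\Delta-h|\le C|\Delta|^{3/2}+C\eta+M'h^{3/2}
$$

with $M'$ moderate. Hence $|\Delta|\le C\eta^{1/2}$, and $|\Delta-h|$ is at most a moderate multiple of $\eta^{3/4}$. Summing over at most $1+\ell_c\eta^{-1/2}$ steps shows that $\pi(s)-\pi(0)-s$ is uniformly negligible, modulo the period. After removing a piece of negligible length, the edge is therefore negligibly close in $C^1$ to an arc of $\gamma$.

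*Step 3: restoring the gluing conditions.* We may assume that each pairwise distance among the nodes and the vertices of $c$ is negligible or visible. Negligible distance is then an equivalence relation, and each class contains at most one node. Represent a class by its node if it has one, and otherwise by a negligibly close point on a strand. Distinct representatives are at visible distance.

Distinct branches separate linearly from each node. Hence each end of an arc from Step 2 can be moved to the representative of its vertex by a negligible change of the strand parameter. We obtain a Lipschitz graph $\tilde c$ whose edges are strand arcs of visible length. By (3.1), property (A.1) also holds for $\tilde c$.

*Step 4: $\mu_{\tilde c}=\nu$ for large $j$.* The difference $\mu_{\tilde c}-\nu$ is arc length on the strands, multiplied by an integer valued step function $\vartheta$. This function has compact support and jumps only at representatives.

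In setting (S), the representatives cut the target into arcs of visible length. Around the lifted midpoint of each arc there is a bump of visible radius whose support meets no other lifted arc. By (A.1), $\vartheta=0$ on every arc.

In setting (G), suppose that $\vartheta$ jumps at a point $x_0$ of the $i$-th line, which has direction $u_i$. There is a polynomial $Q_i$ equal to $1$ on $Z_i$ and to $0$ on the other lifted lines. Indeed, any two of them are separated in this way by an affine function of $u$, or of $x$ if their directions agree. Set

$$
\phi(x)=g_{x_0}(x)\prod_{y\ne x_0}|x-y|^2,\qquad\omega=Q_i\,\partial_{u_i}\phi ,
$$

where $y$ runs over the other representatives. Integration by parts along the line gives $|(\mu_{\tilde c}-\nu|\omega)|\ge\phi(x_0)$, which is visible. This contradicts (A.1). So $\vartheta$ has no jumps, and it vanishes.

*Step 5: the edges of $\tilde c$ belong to $H^n$.* In setting (G) they are straight. In setting (S), let $s_*$ be an interior parameter at which an edge of $\tilde c$ passes through a node. By Step 3, $s_*$ is at visible distance from both ends of the edge. After a shift of parameter, the strand $\gamma$ and the corresponding edge of $c$ differ by at most a negligible $\eta>0$ on a visible neighbourhood of $s_*$.

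For $1\le i\le n-1$, take the left and right difference quotients of order $i$ at $s_*$, with step $h=\eta^{1/(2n)}$. Those of $\gamma$ and $c$ differ by $O(\eta h^{-i})$. Those of $\gamma$ are within $O(h^{1/2})$ of $\gamma^{(i)}(s_*\pm)$. Both quotients of $c$ are within a moderate multiple of $h^{1/2}$ of $c^{(i)}(s_*)$. The jump of $\gamma^{(i)}$ at $s_*$ is therefore negligible. It has only finitely many possible values, so it is zero for large $j$.

Thus $\tilde c$, with its edges reparametrized linearly, is an exact match. This contradicts the hypothesis. $\square$
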